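# Recovering Feedback from Score Revisions

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable predictor is calibrated to outcomes that it helps to cause, so its fit does not reveal the size of that causal effect. We show that the effect can be read from the way stable scores change when a feature is added. Subtracting the feedback response turns the old and new scores into a martingale. Under observable conditions, no other Lipschitz transformation does so, apart from changes of scale and level. Score pairs therefore identify the shape of nonlinear feedback without outcome data, and two mean squared errors identify its scale. The growth condition behind this result is sharp. It holds for Gaussian features whatever the distribution of the fundamental. When feedback saturates, scores alone identify it, and one matrix inversion estimates it at the minimax rate of a randomized holdout. Better information can also lower deployment fit, and we find the exact worst case.

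---

A lender that acquires a new data source will raise the scores of some borrowers and lower those of others. If scores only described repayment, these revisions would average to zero within every old score class. But scores also set credit terms. Suppose a downgrade would cost a highly rated borrower her credit line, while an upgrade would bring her nothing more. Bad news then lowers her expected repayment twice, directly and through the lost financing, and good news raises it once. Her score can be expected to fall, although both the old model and the new one are calibrated.

Livdan, Maciel, and Schürhoff (2026), henceforth LMS, provide the framework for this example. With posterior mean $u$ and feedback response $f$, the stable score solves $m=u+f(m)$. They show that one deployment does not separate $u$ from $f$. They also observe that stable rules built on the same features coincide, so their designs take variation from imposed rules, holdouts, cutoffs, or estimation noise. Stable rules built on different features do not coincide. We ask what their disagreement reveals. Can an auditor who sees only two stable scores for each borrower recover the effect of a score on the outcome?

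A small example suggests that she can. Let credit terms respond only to scores between 0 and 4. When a feature is added, borrowers scored 2 move to 0 or 4 with equal probability, and borrowers scored 4 move to 2 or 5 with equal probability. Write $h(s)=s-f(s)$ for the posterior mean behind score $s$, and normalize $f(0)=0$. Posterior means have no drift, so $2h(2)=h(4)$ and $2h(4)=h(2)+h(5)$. Terms stop improving at 4, so $h(5)=h(4)+1$. These equations give $h(4)=2$. Half of a score of 4 is self-fulfilling, and we have not looked at a single repayment.

Our recovery theorem gives the general version of this calculation. The function $h$ is harmonic for the kernel that carries old scores to new scores. We show that it is the only Lipschitz harmonic function, up to scale and level, when the two models have the same range and revisions are local. Locality means that, along some sequence of distant thresholds, a score that crosses the threshold overshoots it on average by a vanishing fraction. It is automatic for bounded scores. A connectivity condition is needed only if scores are unbounded in both directions. The remaining scale is fixed by the decline in mean squared error, which feedback does not affect.

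Locality cannot be relaxed to a small fraction. Recovery can fail when no score moves by more than an arbitrarily small proportion of its size. Our second theorem shows that such failures never occur when features are Gaussian measurements of the fundamental. The fundamental may be discrete, skewed, or supported on a set with arbitrarily large gaps, and the auditor needs to know neither its distribution nor the loadings.

When the allocation saturates, as in the example, the feedback response has a closed form. It is minus the expected sum of mean revisions along a path of score migrations that ends in rejection. The sample version attains the optimal uniform rate $(\log n/n)^{1/3}$ from $n$ unlabeled score pairs, and its error grows linearly with any departure from stability.

**Related literature.** Performative stability is due to Perdomo et al. (2020). Mendler-Dünner et al. (2022) identify the effect of predictions from outcome data when predictions are randomized, overparameterized, or discrete. Gower-Winter and Krempl (2026) use interventions, and Schmitt (2026) uses instruments. The closest results are Theorems 4 and 5 of LMS. The first compares outcomes under different scores at the same feature value. The second uses conditionally mean-zero errors in successive model vintages. We need neither comparison, and the models we study may be exactly stable.

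Tests of forecast rationality use the unpredictability of revisions and the monotonicity of forecast variance (Nordhaus, 1987; Patton and Timmermann, 2012). Augenblick and Rabin (2021) equate belief movement with uncertainty reduction. Our scale formula is their identity applied to the recovered posterior mean. What we add is the recovery of an unknown nonlinear transformation from the violations of such restrictions.

The question resembles the recovery of beliefs from state prices (Ross, 2015), where unbounded state spaces also require care (Qin and Linetsky, 2016; Walden, 2017). That literature seeks a positive principal eigenfunction. Here the constants already solve the equation, and the object of interest is a second solution. Our equation can also be read as an instrumental-variable restriction with the information regime as the instrument (Newey and Powell, 2003; Caetano and Escanciano, 2021). The usual completeness condition necessarily fails, because stability puts $h$ in the null space. We determine that null space.

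The corresponding uniqueness statements are classical for scale functions of diffusions (Karlin and Taylor, 1981) and for random walks (Choquet and Deny, 1960). Revision kernels have jumps and need not be translation invariant. Our proof starts from the gambler's-ruin argument with overshoot bounds of Wald (1947). Our estimator has the form of least-squares policy evaluation (Bradtke and Barto, 1996).

## 1 Stable Predictors with Nested Information

This section derives the restrictions that link two stable scores and compares their measured accuracy. All proofs are in Appendix A.

### 1.1 Setup

A unit has a fundamental $\theta$, an outcome shock $\varepsilon$, fine features $x_2$, and coarse features $x_1$ that are a function of $x_2$. The variables $\theta$ and $\varepsilon$ are square integrable, and $\mathbb E[\varepsilon\mid\theta,x_2]=0$. As in LMS, a unit that receives score $s$ has outcome

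$$y=\theta+f(s)+\varepsilon. \tag{1}$$

An *economy* consists of the law of these variables and the response $f$.

**Assumption 1.** *The response $f$ is Lipschitz, and $f'\le\kappa^+$ almost everywhere for some $\kappa^+<1$.*

We call such responses *admissible*. The constants need not be known. The loop gain is $k=f'$. The map $h(s)=s-f(s)$ is an increasing bijection of $\mathbb R$, and both $h$ and $\Phi=h^{-1}$ are Lipschitz.

For $r\in\{1,2\}$, let $U_r=\mathbb E[\theta\mid x_r]$. A score $M_r=m_r(x_r)$ is stable if it equals $\mathbb E[y\mid x_r]$ under its own deployment. By (1), this means $M_r=U_r+f(M_r)$, or

$$h(M_r)=U_r, \tag{2}$$

which is the structure theorem of LMS. Let $\mathrm{MSE}_r$ be the mean squared error of model $r$ under its own deployment. Its deployment fit is $R_r^2=\mathrm{Var}(M_r)/[\mathrm{Var}(M_r)+\mathrm{MSE}_r]$.

The auditor observes the joint law of $(M_1,M_2)$. She can obtain it by running the models in use before and after an upgrade on the same units. She can also obtain it from one model. Suppose the additional features are sometimes missing, independently of $(\theta,x_2,\varepsilon)$. The stable model then equals $m_1$ on incomplete files and $m_2$ on complete files. Scoring each complete file with and without those features produces $(M_1,M_2)$.

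**Lemma 1 (Revision identities).** *Under Assumption 1, the following statements hold.*

*(i) The scores satisfy $\mathbb E[h(M_2)\mid x_1]=h(M_1)$. Equivalently,*

$$\mathbb E[M_2-M_1\mid x_1]=\mathbb E[f(M_2)-f(M_1)\mid x_1]. \tag{3}$$

*(ii) The mean squared errors satisfy*

$$\mathrm{MSE}_1-\mathrm{MSE}_2=\mathbb E\big[(h(M_2)-h(M_1))^2\big]. \tag{4}$$

*(iii) Conversely, let $(M_1,M_2)$ be any square-integrable pair with $\mathbb E[h(M_2)\mid M_1]=h(M_1)$. Some economy with response $f$ generates its law, and $\mathrm{MSE}_2$ can be given any nonnegative value.*

Equation (3) says that the predictable part of a revision is entirely feedback. By Jensen's inequality, scores drift up when $f$ is convex and down when it is concave. Part (iii) shows that the martingale equation exhausts the information in the score pairs. Identification therefore depends on how many solutions that equation has.

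### 1.2 Accuracy after an upgrade

Mean squared error cannot rise when features are added. Deployment fit also depends on the variance of the score, and this variance can fall.

**Proposition 1 (Better information and lower fit).** *Suppose $\kappa^-\le f'\le\kappa^+<1$ and $\mathrm{MSE}_2>0$. Let $L=(1-\kappa^-)/(1-\kappa^+)$. Then*

$$\mathrm{Var}(M_2)\ge\frac{4L}{(1+L)^2}\,\mathrm{Var}(M_1),\qquad \frac{R_2^2}{1-R_2^2}\ge\frac{4L}{(1+L)^2}\,\frac{R_1^2}{1-R_1^2}. \tag{5}$$

*The constant is best possible in both inequalities. For a given admissible response, $R_2^2\ge R_1^2$ holds in every economy if and only if the response is affine.*

The constant is the one in Kantorovich's inequality. With loop gains between $0$ and $3/4$, a strictly better informed model can have 36 percent less fitted variance. Choosing among stable models by deployment $R^2$ can therefore favor the one that knows less.

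## 2 Recovery

This section gives conditions for uniqueness, verifies them for Gaussian features, and shows that they are needed.

### 2.1 The recovery theorem

Let $S$ be the support of $M_1$ and $S^\circ$ its interior. The *revision kernel* $P(s,\cdot)$ is the law of $M_2$ given $M_1=s$. It is the continuous counterpart of a rating migration matrix.

**Assumption 2.** *The set $S$ is a nondegenerate interval. On $S^\circ$, the kernel has a version that is continuous in the Wasserstein-1 distance and satisfies $P(s,\{s\})<1$.*

Thus the new features are informative at every interior score. Call a Lipschitz function $g$ *harmonic* if $\int g(v)P(s,dv)=g(s)$ for every $s\in S^\circ$. Lemma 1 and continuity make $h$ harmonic.

Let $X_0,X_1,\ldots$ be the Markov chain with kernel $P$, stopped if it leaves $S^\circ$. This chain is a computational device. Actual scores are revised once and need not be Markov. For $s\in[a,b]\subset S^\circ$, let $q_{a,b}(s)$ be the probability that the chain started at $s$ first leaves $[a,b]$ above $b$. Define the mean overshoots

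$$\omega^+(b)=\sup_{s\le b}\mathbb E[M_2-b\mid M_1=s,\ M_2>b],\qquad \omega^-(a)=\sup_{s\ge a}\mathbb E[a-M_2\mid M_1=s,\ M_2<a].$$

The suprema run over interior scores from which the crossing has positive probability.

**Lemma 2 (Exit probabilities).** *Under Assumptions 1 and 2, the chain leaves every $[a,b]\subset S^\circ$ almost surely. For $s\in[a,b]$, $q=q_{a,b}(s)$, and every harmonic $g$,*

$$\big|g(s)-q\,g(b)-(1-q)\,g(a)\big|\le \mathrm{Lip}(g)\,\big[q\,\omega^+(b)+(1-q)\,\omega^-(a)\big]. \tag{6}$$

The lemma already gives partial identification. If feedback is nondecreasing, then $\mathrm{Lip}(h)\le1$. On $[a,b]$, the posterior mean is then an affine function of the observable exit probability, up to an error no larger than the greater mean overshoot. Exact identification requires control at the ends of the score range.

**Assumption 3.** *The joint law of the scores has the following properties.*

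*(a) Common range: $M_2\in S$ almost surely.*

*(b) Locality: if $S$ is unbounded above, $\liminf_{b\to\infty}\omega^+(b)/b=0$. If $S$ is unbounded below, $\liminf_{a\to-\infty}\omega^-(a)/|a|=0$.*

*(c) Connectivity: if $S=\mathbb R$, there is a score $s^*$ such that the chain reaches every neighborhood of $s^*$ with positive probability from every starting point.*

**Theorem 1 (Recovery).** *Under Assumptions 1–3, the following statements hold.*

*(i) Every harmonic function equals $\alpha h+c$ on $S$ for some constants $\alpha$ and $c$.*

*(ii) An admissible response $\widetilde f$ is consistent with the law of $(M_1,M_2)$ if and only if $\widetilde f(s)=s-\alpha h(s)-c$ on $S$ for some $\alpha>0$ and $c\in\mathbb R$.*

*(iii) Let $H$ be any harmonic function that is strictly increasing on $S$. For all $s,s_0\in S$,*

$$f(s)-f(s_0)=s-s_0-\left(\frac{\mathrm{MSE}_1-\mathrm{MSE}_2}{\mathbb E[(H(M_2)-H(M_1))^2]}\right)^{1/2}\big[H(s)-H(s_0)\big]. \tag{7}$$

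Scores alone determine the function $1-k(\cdot)$ up to a positive factor. One number computed from outcomes determines that factor. For affine feedback, (7) becomes

$$(1-k)^2=\frac{\mathrm{MSE}_1-\mathrm{MSE}_2}{\mathbb E[(M_2-M_1)^2]}.$$

Reinforcing feedback makes scores move more than their gain in accuracy warrants. Once $h$ is known, so is the fit that either model would have without feedback, $\mathrm{Var}(h(M_r))/[\mathrm{Var}(h(M_r))+\mathrm{MSE}_r]$. The excess of $R_r^2$ over this quantity is the self-fulfilling accuracy defined by LMS.

For bounded scores, Assumption 3 asks only for a common range. Suppose $\theta$ is a repayment probability, the old feature measures it with Gaussian noise, and the new feature is one conditionally independent flag whose probability increases strictly with $\theta$. Each old score then moves to one of two values. The deployment graph of LMS has uncountably many components, yet Theorem 1 applies.

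The theorem also yields a test. By Lemma 1(i), the same increasing function must remove the drift within every subgroup defined by the old features. A sign restriction on feedback gives a bound that uses no outcomes.

**Corollary 1 (A lower bound on the loop gain).** *In Theorem 1, suppose also that $f$ is nondecreasing. Then, almost everywhere on $S$,*

$$k(s)\ge1-\frac{H'(s)}{\operatorname{ess\,sup}_S H'}.$$

*The bound is sharp given the score pairs. It holds with equality if $\operatorname{ess\,inf}_S k=0$.*

### 2.2 Gaussian features

The benchmark of LMS adds Gaussian noise to a Gaussian fundamental. We keep the noise Gaussian and leave the fundamental unrestricted. Let

$$x_2=\lambda\theta+\eta,\qquad \eta\sim N(0,\Sigma), \tag{8}$$

where $\lambda$ is a vector, $\Sigma$ is nonsingular, and $\eta$ is independent of $\theta$. Let $x_1$ be a subvector of $x_2$. Write $\lambda_r$ and $\Sigma_r$ for the loadings and noise covariance of $x_r$, and $\tau_r=\lambda_r'\Sigma_r^{-1}\lambda_r$ for its precision.

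**Theorem 2 (Recovery for every fundamental distribution).** *Suppose Assumption 1 and (8) hold, $0<\tau_1<\tau_2$, and $\theta$ is not constant. Then Assumptions 2 and 3 hold, and so do the conclusions of Theorem 1.*

The difficulty is locality. If the fundamental takes the values $1,2,4,8,\ldots$, a posterior mean between two of them can jump by a fixed fraction of its size. Overshoots are then large at many thresholds. The proof shows that every distribution with unbounded support nevertheless has arbitrarily distant thresholds at which the mean overshoot is bounded. This is why Assumption 3(b) uses a limit inferior.

Since the distribution of $\theta$ is arbitrary, the theorem can be applied conditionally on any other features shared by the two models. Those features need not be Gaussian, provided $\eta$ is independent of them and $\theta$ jointly. Recovery then holds on each conditional score range.

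### 2.3 Limits of recovery

Let $M_2=M_1\pm1$ with equal probabilities. Every Lipschitz function of period one is harmonic, so recovery fails. If $M_1$ is uniform on $[0,1]$, only Assumption 3(a) is violated. If $M_1$ is Gaussian, only Assumption 3(c) is violated. The next result shows that the zero in Assumption 3(b) cannot be replaced by any positive number.

**Proposition 2 (Sharpness of locality).** *For every $\delta\in(0,1)$, there is a law of $(M_1,M_2)$ with $S=\mathbb R$ that satisfies Assumptions 2, 3(a), and 3(c), and for which*

$$|M_2-M_1|\le\delta(1+|M_1|),\qquad \omega^\pm(s)\le\delta(1+|s|).$$

*This law is generated both by an economy without feedback and by an economy with a nonaffine admissible response. The two economies have the same $\mathrm{MSE}_1$ and $\mathrm{MSE}_2$.*

In this example revisions have a positive density near zero and no drift at any score. Neither unpredictable revisions nor a connected deployment graph rules out nonlinear feedback when only scores and mean squared errors are observed.

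## 3 Estimation without Outcomes

Many allocation rules respond to the score only over a known range. Applicants below it are rejected, and applicants above it receive the best available terms. Choose units so that this range is $[0,1]$. We say that feedback *saturates* if $f=0$ on $(-\infty,0]$ and $f$ is constant on $[1,\infty)$. The value $f(1)$ is unknown. Saturation fixes the scale of $h$ and makes Assumption 3 unnecessary.

Let $d(s)=\mathbb E[M_2-M_1\mid M_1=s]$ be the mean revision. Let $Y_t$ follow the kernel $P$, except that it is reset to 1 whenever it exceeds 1. Let $T_0$ be the first date at which $Y_t\le0$.

**Proposition 3 (Feedback as accumulated drift).** *Suppose Assumptions 1 and 2 hold, $[0,1]\subset S^\circ$, and feedback saturates. For every $s\in(0,1]$,*

$$f(s)=-\mathbb E\Big[\sum_{t<T_0}d(Y_t)\,\Big|\,Y_0=s\Big]. \tag{9}$$

Equation (9) suggests an estimator. Given $n$ independent score pairs, divide $(0,1]$ into $J=\lceil(n/\log n)^{1/3}\rceil$ grades $((j-1)/J,j/J]$. Assign scores at or below zero to grade 0 and scores above one to grade $J$. Use only pairs whose old score lies in $(0,1]$. Let $\widehat Q$ be the $J\times J$ matrix of migration frequencies among grades $1,\ldots,J$, so that moves to grade 0 make its rows sum to less than one. Let $\widehat d$ be the vector of average revisions by old grade. Set

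$$\widehat F=-(I-\widehat Q)^{-1}\widehat d. \tag{10}$$

The estimate $\widehat f$ equals $\widehat F_j$ on grade $j$ and zero on grade 0. If (10) is undefined, set $\widehat f=0$.

Fix $\kappa\in(0,1)$ and positive constants $\Delta$, $p_0$, and $B$. Consider saturating responses with $|f'|\le\kappa$ and score laws under which $M_1$ has density at least $p_0$ on $[0,1]$ and, for almost every $s\in[0,1]$,

$$\Pr(M_2\le s-\Delta\mid M_1=s)\ge p_0,\qquad \mathbb E\big[e^{(M_2-M_1)^2/B^2}\mid M_1=s\big]\le2. \tag{11}$$

No continuity of the kernel is required. We also allow the models to be imperfect. Say that they are *stable within* $\overline e$ if $|M_r-U_r-f(M_r)|\le\overline e$ almost surely for both $r$. This means that one more round of population retraining would move no score by more than $\overline e$.

**Theorem 3 (Optimal estimation from score pairs).** *The following statements hold for all sufficiently large $n$, with positive constants $C$ and $c$ that depend only on $\kappa,\Delta,p_0$, and $B$.*

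*(i) For every economy in this class whose models are stable within $\overline e$, with probability at least $1-1/n$,*

$$\sup_s|\widehat f(s)-f(s)|\le C\Big[\Big(\frac{\log n}{n}\Big)^{1/3}+\overline e\Big].$$

*(ii) Suppose $p_0$ is sufficiently small and $B$ sufficiently large. For every estimator based on $n$ score pairs, there is an economy in the class, with exactly stable models, in which the uniform error is at least $c(\log n/n)^{1/3}$ with probability at least $1/2$.*

In a randomized holdout, the regression of the outcome on the stable score equals $h$ up to a constant. The optimal uniform rate for a Lipschitz regression is also $(\log n/n)^{1/3}$ (Stone, 1982). Score pairs thus achieve the rate of an experiment of the same size, without withholding any allocation or waiting for any outcome. The information about outcomes comes from the training of the two models, and errors in that training enter through $\overline e$.

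## 4 Conclusion

A stable predictor incorporates the effect of its own use. Adding a feature exposes that effect, because the informational part of the score must remain a martingale. When the two models share a range and revisions are local and connected, the martingale requirement determines the shape of the feedback response. The decline in mean squared error, or a region in which the allocation does not respond, determines its scale.

The argument requires nested features, a common fundamental distribution, and a common response to scores. Our rate covers saturating feedback, and the optimal rate under the weaker conditions of Theorem 1 remains open. Within these limits, predictable score revisions measure how much of a score is self-fulfilling.

## Appendix A Proofs

We twice use the following fact about exponential tilts (Barndorff-Nielsen, 1978, Theorem 9.2). Suppose a finite measure on Euclidean space has an everywhere finite Laplace transform and is not concentrated on a hyperplane. Then the map from the tilting parameter to the tilted mean is a bijection onto the interior of the convex hull of the support.

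**Proof of Lemma 1.** Part (i) follows from (2) and $\mathbb E[U_2\mid x_1]=U_1$.

For part (ii), the prediction error of model $r$ is $\theta+f(M_r)+\varepsilon-M_r=\theta-U_r+\varepsilon$. The first error is the second plus $U_2-U_1$. The second has conditional mean zero given $x_2$, so these two terms are orthogonal. This gives (4).

For part (iii), take $x_1=M_1$, $x_2=(M_1,M_2)$, and $\theta=h(M_2)$. Let $\varepsilon$ be independent and centered, with variance equal to the prescribed $\mathrm{MSE}_2$. Then $U_r=h(M_r)$ for both $r$, so both scores are stable. □

**Proof of Proposition 1.** Put $\ell=1-\kappa^+$. The difference quotients of $h$ lie in $[\ell,L\ell]$. Hence

$$\frac{2(U_2-U_1)}{\ell(1+L)}=\beta\,(M_2-M_1)$$

for a random variable $\beta\in[2/(1+L),\,2L/(1+L)]$. On this interval, $\beta(2-\beta)\ge4L/(1+L)^2$. Let $W_r=M_r-\mathbb E M_2$. Since $W_1$ is a function of $x_1$, we have $\mathbb E[\beta W_1(W_2-W_1)]=0$. Take expectations in the identity

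$$W_2^2-2\beta W_1(W_2-W_1)=(W_2-\beta W_1)^2+\beta(2-\beta)W_1^2.$$

Because $\mathbb E W_1^2\ge\mathrm{Var}(M_1)$, the first inequality in (5) follows. The second follows from $R_r^2/(1-R_r^2)=\mathrm{Var}(M_r)/\mathrm{MSE}_r$ and (4).

For sharpness, let $h$ be odd, with slope $\ell$ on $[-1,1]$ and slope $L\ell$ elsewhere. Let $M_1=\pm1$ with equal probabilities, and let $M_2=\beta M_1$. Here $\beta$ is independent of $M_1$, equals $2/(1+L)$ with probability $L/(1+L)$, and equals $2L/(1+L)$ otherwise. Then $\mathbb E[h(M_2)\mid M_1]=h(M_1)$ and $\mathrm{Var}(M_2)=\mathbb E\beta^2=4L/(1+L)^2$. Lemma 1(iii) supplies an economy. As $\mathrm{MSE}_2\to\infty$, the ratio $\mathrm{MSE}_1/\mathrm{MSE}_2$ tends to one, so the second constant is also sharp.

If $f$ is affine, we may take $L=1$, and (5) gives $R_2^2\ge R_1^2$. Otherwise, there are $u$ and $t$ with $\Phi(u-t)+\Phi(u+t)\ne2\Phi(u)$. The quantity

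$$A(c)=\tfrac12(\Phi(u-t)-c)^2+\tfrac12(\Phi(u+t)-c)^2-(\Phi(u)-c)^2$$

is then a nonconstant affine function of $c$. Choose $c$ with $A(c)<0$. With probability $1-p$, let both scores equal $c$. With probability $p$, let $U_1=u$ and $U_2=u\pm t$ with equal chances. Then $\mathrm{Var}(M_2)-\mathrm{Var}(M_1)=pA(c)+O(p^2)$, which is negative for small $p$. For large $\mathrm{MSE}_2$, it follows that $R_2^2<R_1^2$. □

**Proof of Lemma 2.** The function $h$ is strictly increasing and harmonic, and $P(s,\{s\})<1$. Thus $P(s,\cdot)$ puts mass on both sides of $s$. Probabilities of open sets are lower semicontinuous in $s$. A finite cover of $[a,b]$ therefore gives $\Delta_1,p_1>0$ such that

$$P(s,(s+\Delta_1,\infty))\ge p_1,\qquad P(s,(-\infty,s-\Delta_1))\ge p_1\qquad\text{for all }s\in[a,b]. \tag{A.1}$$

The exit time $T$ consequently has a geometric tail. By Wasserstein continuity, $\int|v-s|P(s,dv)$ is bounded on $[a,b]$. Hence $\mathbb E\sum_{t<T}|X_{t+1}-X_t|<\infty$, and optional stopping gives $g(s)=\mathbb E g(X_T)$.

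Summing over the date of exit,

$$\mathbb E(X_T-b)^+=\sum_{t\ge0}\mathbb E\Big[\mathbf 1_{\{T>t\}}\int(v-b)^+P(X_t,dv)\Big]\le\omega^+(b)\sum_{t\ge0}\mathbb E\big[\mathbf 1_{\{T>t\}}P(X_t,(b,\infty))\big]=q\,\omega^+(b). \tag{A.2}$$

Likewise, $\mathbb E(a-X_T)^+\le(1-q)\omega^-(a)$. Replacing $g(X_T)$ by $g(b)$ on an upward exit and by $g(a)$ on a downward exit proves (6). □

**Proof of Theorem 1.** Part (i). Let $g$ be harmonic. Choose interior points $b_j\uparrow\sup S$ and $a_j\downarrow\inf S$. At an infinite end, choose them along the sequence given by Assumption 3(b). At a finite end, Assumption 3(a) bounds the overshoot by the distance to that end, so the overshoot tends to zero.

Suppose first that $S$ has a finite endpoint. By symmetry, take it to be $a_*=\inf S$. Subtract constants so that $g(a_*)=h(a_*)=0$. Since the slope of $h$ is bounded away from zero, $\omega^+(b_j)=o(h(b_j))$ and $g(b_j)/h(b_j)$ is bounded. Pass to a subsequence along which this ratio converges to some $\alpha$. Fix $s\in S^\circ$ and put $q_j=q_{a_j,b_j}(s)$. Applying (6) to $h$ and to $g$ gives

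$$h(s)=q_jh(b_j)\,[1+o(1)]+o(1),\qquad g(s)=q_jh(b_j)\,[\alpha+o(1)]+o(1).$$

The first relation shows that $q_jh(b_j)\to h(s)$. The second then gives $g(s)=\alpha h(s)$. The constant $\alpha$ does not depend on $s$, and continuity extends the equality to $S$.

Now suppose $S=\mathbb R$. The argument has two steps.

*Step 1. Subtract a multiple of $h$ to obtain a bounded function.* Pass to a subsequence along which $g(b_j)/h(b_j)\to\alpha$, and set $g_0=g-\alpha h$. Then $g_0$ is harmonic and $g_0(b_j)=o(b_j)$. Fix $a$ with $\omega^-(a)<\infty$, and let $s\ge a$. Applied to $h$, (6) yields

$$q_{a,b_j}(s)\,\big[h(b_j)-h(a)-\mathrm{Lip}(h)\,\omega^+(b_j)\big]\le h(s)-h(a)+\mathrm{Lip}(h)\,\omega^-(a).$$

The bracket is eventually at least a positive multiple of $b_j$, so

$$q_{a,b_j}(s)=O(1/b_j). \tag{A.3}$$

Apply (6) to $g_0$ and let $j\to\infty$. The terms involving $b_j$ vanish, leaving

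$$|g_0(s)-g_0(a)|\le\mathrm{Lip}(g_0)\,\omega^-(a)\qquad\text{for all }s\ge a. \tag{A.4}$$

Thus $g_0$ is bounded on a right half-line. Taking $s=0$ and $a=a_j$ in (A.4) also gives $g_0(a_j)=o(|a_j|)$. We can therefore repeat the argument for the same $g_0$ with the two ends exchanged. It follows that $g_0$ is bounded on a left half-line, and hence on $\mathbb R$.

*Step 2. Show that the bounded function is constant.* Fix $a<b$ with $\omega^-(a)$ and $\omega^+(b)$ finite. By (A.3), the chain falls below $a$ almost surely from any starting point. By symmetry, it also rises above $b$. It therefore passes from above $b$ to below $a$ infinitely often. Let $T_1<T_2<\cdots$ be the dates at which these passages end. The calculation in (A.2) gives $\mathbb E[a-X_{T_i}]\le\omega^-(a)$. By Fatou's lemma, $\liminf_i(a-X_{T_i})<\infty$ almost surely. Almost every path thus visits some interval $[-N,N]$ infinitely often.

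Let $O$ be an open neighborhood of $s^*$. Each function $s\mapsto P^t(s,O)$ is lower semicontinuous. Assumption 3(c) and compactness imply that the probability of reaching $O$ is bounded away from zero on $[-N,N]$. By Lévy's zero-one law, almost every path that visits $[-N,N]$ infinitely often also visits $O$ infinitely often. Hence $s^*$ is almost surely a limit point of the path.

The bounded martingale $g_0(X_t)$ converges, and by continuity its limit must be $g_0(s^*)$. Taking expectations gives $g_0(s)=g_0(s^*)$ for every starting point $s$.

Part (ii). If $\widetilde f$ is consistent with the scores, Lemma 1(i) and continuity make $\widetilde h(s)=s-\widetilde f(s)$ harmonic. Part (i) gives $\widetilde h=\alpha h+c$ on $S$, with $\alpha>0$ because $\widetilde h$ is strictly increasing. The converse follows from Assumption 3(a) and Lemma 1(iii).

Part (iii). By part (i), $h=\alpha H+c$ on $S$ for some $\alpha>0$. Equation (4) gives $\mathrm{MSE}_1-\mathrm{MSE}_2=\alpha^2\,\mathbb E[(H(M_2)-H(M_1))^2]$. The expectation is positive by Assumption 2. Solving for $\alpha$ proves (7). □

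**Proof of Corollary 1.** Write $h=\alpha H+c$ on $S$, so that $k=1-\alpha H'$. Then $k\ge0$ almost everywhere on $S$ if and only if $\alpha\le1/\operatorname{ess\,sup}_SH'$. Equality in this condition is equivalent to $\operatorname{ess\,inf}_Sk=0$. The response associated with the largest $\alpha$, extended by constants outside $S$, is admissible and nondecreasing. It is consistent with the scores by Theorem 1(ii). □

**Proof of Theorem 2.** Assumptions 2 and 3 are preserved by an increasing change of scale that is Lipschitz in both directions. We may therefore verify them for $(U_1,U_2)$. The proof has three steps.

*Step 1. Compute the kernel.* Let $\pi$ be the law of $\theta$, let $\tau=\tau_2-\tau_1$, and define

$$Z_r=\lambda_r'\Sigma_r^{-1}x_r,\qquad K_r(z)=\log\int e^{z\theta-\tau_r\theta^2/2}\,\pi(d\theta).$$

The posterior given $x_r$ is proportional to $e^{Z_r\theta-\tau_r\theta^2/2}\pi(d\theta)$. Its mean is $U_r=K_r'(Z_r)$, and its variance is $K_r''(Z_r)>0$. Both $K_1'$ and $K_2'$ are increasing bijections from $\mathbb R$ onto the interior $I$ of the convex hull of the support of $\pi$. Denote their inverses by $z_1$ and $z_2$.

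Given $\theta$, the pair $(Z_1,Z_2)$ is Gaussian with means $\tau_r\theta$, variances $\tau_r$, and covariance $\tau_1$. Thus

$$Z_2=Z_1+\tau\theta+\sqrt\tau\,N, \tag{A.5}$$

where $N$ is standard normal and independent of $(\theta,Z_1)$. With $\varphi_\tau$ the $N(0,\tau)$ density, the conditional density of $Z_2$ at $z'$ given $Z_1=z$ is

$$\varphi_\tau(z'-z)\,e^{K_2(z')-K_1(z)}. \tag{A.6}$$

This density is positive and continuous, and $Z_1$ also has a positive density. Moreover, $\mathbb E[U_2^2\mid Z_1=z]\le\mathbb E[\theta^2\mid Z_1=z]$ is locally bounded in $z$. Weak continuity of the kernel therefore implies Wasserstein continuity. Assumptions 2, 3(a), and 3(c) follow, with $S^\circ=I$.

*Step 2. Select the thresholds.* By symmetry, it remains to treat the case in which $I$ is unbounded above. Write $\mathbb E_b$ and $\Pr_b$ for conditioning on $U_1=b$. Let $K_r^*(b)=\sup_z[zb-K_r(z)]$, whose derivative is $z_r(b)$, and define

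$$G(b)=K_2^*(b)-K_1^*(b)-\tau b^2/2.$$

The posterior given $U_1=b$ is $\exp\{z_1(b)(\theta-b)-\tau_1\theta^2/2+K_1^*(b)\}\,\pi(d\theta)$. Substituting this into $e^{-K_2^*(b)}=\inf_z\int e^{z(\theta-b)-\tau_2\theta^2/2}\pi(d\theta)$ and expanding $\theta^2$ around $b$ gives

$$e^{-G(b)}=\inf_{w}\ \mathbb E_b\exp\{w(\theta-b)-\tau(\theta-b)^2/2\}.$$

Taking $w=0$ bounds the infimum above by one. Jensen's inequality bounds it below. Together these give

$$0\le G(b)\le\frac\tau2K_1''(z_1(b)). \tag{A.7}$$

Since $K_1(z)\le z^2/(2\tau_1)$, the inequality $K_1''(z)>2/\tau_1$ cannot hold for all large $z$. There are therefore arbitrarily large $b_0$, with $b_0-1\in I$, at which the posterior variance is at most $2/\tau_1$. By (A.7), $G(b_0)-G(b_0-1)\le\tau/\tau_1$. The mean value theorem gives $b\in(b_0-1,b_0)$ such that

$$z_2(b)-z_1(b)-\tau b=G'(b)\le\tau/\tau_1. \tag{A.8}$$

*Step 3. Bound the overshoot.* Posteriors increase stochastically with their means, so

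$$\mathbb E_b(\theta-b)^+\le\mathbb E_{b_0}(\theta-b)^+\le1+\sqrt{2/\tau_1}=:C_0.$$

Conditional Jensen's inequality gives $\mathbb E_b(U_2-b)^+\le C_0$. Since $\mathbb E_b\theta=b$, we also have $\mathbb E_b(b-\theta)^+\le C_0$. By Markov's inequality, $\Pr_b(\theta\ge b-2C_0)\ge1/2$.

Given $U_1=b$, equation (A.5) shows that $U_2>b$ exactly when $\tau(\theta-b)+\sqrt\tau N>G'(b)$. Using (A.8),

$${\Pr}_b(U_2>b)\ge\tfrac12\Pr\big(\sqrt\tau N>\tau/\tau_1+2\tau C_0\big)=:c_0>0.$$

The mean overshoot of $b$ from the starting point $b$ is thus at most $C_0/c_0$.

The densities in (A.6) are ordered in $z$ by monotone likelihood ratio. This order survives conditioning on $Z_2>z_2(b)$. The mean overshoot from any lower starting point is therefore no larger, and $\omega^+(b)\le C_0/c_0$. The bound does not depend on $b_0$, so it holds for arbitrarily large $b$. This proves Assumption 3(b). □

**Proof of Proposition 2.** For $\nu>0$, define

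$$g(s)=\sqrt{1+s^2}\,\sin(\nu\operatorname{arsinh}s),\qquad V_s=\{v:|\operatorname{arsinh}v-\operatorname{arsinh}s|<3\pi/\nu\}.$$

Then $|g'|\le1+\nu$. For $v\in V_s$, we have $|v-s|\le(3\pi/\nu)e^{3\pi/\nu}\sqrt{1+s^2}$. Choose $\nu$ so large that this is at most $\delta(1+|s|)$.

On each side of $s$, the window $V_s$ contains a point where $g(v)=\sqrt{1+v^2}$ and a point where $g(v)=-\sqrt{1+v^2}$. By strict convexity of $\sqrt{1+v^2}$, the chord joining the two upper points passes strictly above $(s,g(s))$. The chord joining the two lower points passes strictly below it. Thus $(s,g(s))$ is interior to the convex hull of the graph of $g$ over $V_s$.

There is consequently a unique density on $V_s$ proportional to $\exp\{w_1v+w_2g(v)\}$ under which $(v,g(v))$ has mean $(s,g(s))$. Let $P(s,\cdot)$ be this law. The Jacobian of the mean with respect to $(w_1,w_2)$ is a positive definite covariance matrix. By the implicit function theorem, the parameters are continuous in $s$.

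Take $M_1$ standard normal and draw $M_2$ from $P(M_1,\cdot)$. Assumptions 2 and 3(a) hold. The windows have constant width in the coordinate $\operatorname{arsinh}s$, so the chain can reach every open set, which gives Assumption 3(c). Both functions $s\mapsto s\pm\delta(1+|s|)$ are increasing, which gives the overshoot bounds.

The identity map and $g$ are harmonic. So is $\widetilde h(s)=\alpha[s+g(s)/(2+2\nu)]$, whose slope lies in $[\alpha/2,3\alpha/2]$ for $\alpha>0$. Choose $\alpha$ so that $\mathbb E[(\widetilde h(M_2)-\widetilde h(M_1))^2]=\mathbb E[(M_2-M_1)^2]$. Lemma 1(iii) gives economies with responses $0$ and $s-\widetilde h(s)$ that have the same score law and the same $\mathrm{MSE}_2$. By (4), they also have the same $\mathrm{MSE}_1$. □

**Proof of Proposition 3.** Harmonicity of $h$ gives $\int f(v)P(s,dv)-f(s)=d(s)$ on $[0,1]$. Saturation gives $f(\min\{v,1\})=f(v)$. Hence $f(Y_t)-\sum_{i<t}d(Y_i)$, stopped at $T_0$, is a martingale with bounded increments. By (A.1), $\mathbb E T_0<\infty$. Optional stopping and $f(Y_{T_0})=0$ prove (9). □

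**Proof of Theorem 3.** Part (i). For observation $i$, let $\xi_i=h(M_{2i})-h(M_{1i})$. Stability within $\overline e$ means $|h(M_r)-U_r|\le\overline e$. Since $M_1$ is a function of $x_1$, it follows that $|\mathbb E[\xi_i\mid M_{1i}]|\le2\overline e$. Also, $|\xi_i|\le2|M_{2i}-M_{1i}|$, so $\xi_i$ is conditionally sub-Gaussian by (11).

Let $\overline\xi_j$ be the average of $\xi_i$ in old grade $j$. For large $n$, with probability at least $1-1/n$, the following hold in every grade:

(a) The grade contains at least $p_0n/(2J)$ observations.

(b) At least a fraction $p_0/2$ of them are revised down by $\Delta$ or more.

(c) The average satisfies $|\overline\xi_j|\le2\overline e+C_1\sqrt{J\log n/n}$.

Claim (a) is a Chernoff bound. Conditional on the old scores, (b) is a Chernoff bound and (c) is a sub-Gaussian tail bound. A union bound over the $J$ grades completes the verification. We work on this event.

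When $J\Delta\ge2$, a downward revision of at least $\Delta$ either reaches grade 0 or lowers the grade by at least $J\Delta/2$. Any $m=\lceil2/\Delta\rceil$ consecutive moves of this kind reach grade 0. By (b), every row sum of $\widehat Q^m$ is at most $1-(p_0/2)^m$. Summing the Neumann series gives

$$\|(I-\widehat Q)^{-1}\|_\infty\le m(2/p_0)^m. \tag{A.9}$$

Let $F_j=f(j/J)$. By saturation, $f$ is within $1/J$ of $F_j$ at every score assigned to grade $j$, and it vanishes on grade 0. Average the identity $f(M_{2i})-f(M_{1i})=M_{2i}-M_{1i}-\xi_i$ within each old grade. This gives

$$(\widehat Q-I)F=\widehat d-\overline\xi+\zeta,\qquad\|\zeta\|_\infty\le2/J.$$

Since $(\widehat Q-I)\widehat F=\widehat d$, we obtain $\widehat F-F=(I-\widehat Q)^{-1}(\zeta-\overline\xi)$. Combining (c), (A.9), and the choice of $J$ proves the claim.

Part (ii). Divide $[0,1]$ into $R$ intervals $A_1,\ldots,A_R$ of length $w=1/R$. Let $f_0=0$. Let $f_j$ be the tent function supported on $A_j$ with slopes $\pm\kappa$. These responses saturate, and any two are at uniform distance $\kappa w/2$. Put $h_j(s)=s-f_j(s)$.

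Let $M_1$ be uniform on $[0,1]$ and $M_2=\mu_j(M_1)+N$, where $N$ is an independent standard normal variable and $\mu_j(s)$ solves

$$\mathbb E\,h_j(\mu_j(s)+N)=h_j(s).$$

The function $\mu\mapsto\mathbb E h_j(\mu+N)$ has slope at least $1-\kappa$, so the solution exists and is unique. At $\mu=s$, this function differs from $h_j(s)$ by $f_j(s)-\mathbb E f_j(s+N)$. Hence $\mu_0(s)=s$ and

$$|\mu_j(s)-s|\le\frac{w\mathbf 1_{A_j}(s)+w^2}{1-\kappa}.$$

For small $w$, this is at most one. Condition (11) then holds if $p_0\le\Pr(N\le-\Delta-1)$ and $\mathbb E e^{(|N|+1)^2/B^2}\le2$. By Lemma 1(iii), each of these laws comes from exactly stable models with response $f_j$.

The Kullback–Leibler divergence of the $j$th sample law from the zeroth is

$$\frac n2\int_0^1(\mu_j(s)-s)^2\,ds\le\frac{2nw^3}{(1-\kappa)^2}.$$

Take $R=\lceil C_2(n/\log n)^{1/3}\rceil$, with $C_2$ large enough that this divergence is at most $(\log R)/16$ for large $n$. We apply Fano's inequality in the form of Tsybakov (2009, Theorem 2.5). If $R+1$ parameters are pairwise at distance at least $2\rho$, and the average divergence from the zeroth is at most $(\log R)/16$, then every estimator errs by at least $\rho$ under one of them with probability at least

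$$\frac{\sqrt R}{1+\sqrt R}\Big(\frac78-\frac1{\sqrt{8\log R}}\Big).$$

This exceeds $1/2$ for large $n$. Taking $\rho=\kappa w/4$ completes the proof. □
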